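# Sharp limits for error bars on the out-of-source error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule is trained on each of $k$ data sources and tested on each of the others. We ask which error bars are valid for the out-of-source error of the fitted rules. The loss is bounded and each source has at least two observations, but the rule, the distributions and $k$ are arbitrary. All margins include a term of order $1/n$, where $n$ is the total sample size. The naive variance estimate $\hat V$ understates the mean squared error by a factor of at most two on average. Nevertheless, the worst-case miss probability of $t$ naive standard errors tends to exactly $1/e$ as $t\to\infty$. A second observable variance $\hat W$ repairs this. For every continuous positive $G$ that is homogeneous of degree one, we find the exact worst-case tail exponent of the standard error $G(\hat V,\hat W)^{1/2}$. It is at least the Gaussian exponent if and only if
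$$G(v,w)\ge \frac{(v-w)^2}{v-w-w\log(v/w)}\qquad\text{for all distinct } v,w>0 .$$
Both lower bounds hold for every estimator, even one that knows the rule and may refit it without limit.

## 1 Introduction

Data are often collected from several sources, such as hospitals or laboratories, each with its own distribution. One then wants to know how a rule fitted at one source performs at the others. Geras and Sutton (2013) study cross validation in which each source is a fold. Afendras and Markatou (2016) instead train on one source at a time and define the *out-of-source* (OOS) error. They give an unbiased estimator of it. They prove consistency for a fixed number of sources, a continuous loss with $2+\theta$ moments, and rules that converge to constants. They also argue that the variance of this estimator has no general unbiased estimator. This leaves open what error bar can be attached to it.

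For ordinary cross validation, the obstacles to variance estimation were described by Nadeau and Bengio (2003) and Bengio and Grandvalet (2004). Luo and Barber (2024) prove limits on black-box inference for the expected error of an algorithm. The usual target of an interval is the error of the rules actually fitted, and we adopt that target.

For this target, Bayle et al. (2020) show that the naive interval is asymptotically exact under stability. The work closest to ours is Du et al. (2026), which treats arbitrary algorithms in $K$-fold cross validation. They find the largest ratio of the mean squared error to its naive estimate, which equals $2$ for two folds and grows linearly in $K$. For fixed $K$ and large folds, they also show that the worst-case tail exponent of the naive interval is $1/K$ times the Gaussian one.

We show that training on single sources leads to different answers, which are uniform in the number of sources. For bounded losses, naive intervals can guarantee any coverage below $1-1/e$ and none above it (Theorem 1). A second variance restores Gaussian tails, and we determine exactly how it must be used (Theorems 2 and 3). The upper bounds hold in finite samples. The lower bounds apply to all estimators, not only to cross validation.

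The estimation error is a generalized $U$-statistic of order two in the sources. Giné, Latała and Zinn (2000) bound such statistics by deterministic norms, up to universal constants. Ge, Sang and Shao (2025) prove self-normalized moderate deviations for iid data. Our inequalities use observed variances and have the optimal constant in the exponent.

Section 2 gives two motivating examples and Section 3 fixes notation. Section 4 states the results and Section 5 discusses them. Appendix A collects auxiliary inequalities, and Appendix B contains the proofs.

## 2 Motivation

Let each of $k$ sources consist of $m$ fair coins $Z\in\{0,1\}$, and use the absolute error loss. For a decision $d\in[0,1]$,
$$|Z-d|=\tfrac12-2(Z-\tfrac12)(d-\tfrac12),$$
so every rule has OOS error $1/2$. The *score* of an observation is its average loss under the $k-1$ rules fitted elsewhere. The estimator $\hat\mu_{\rm os}$ is the mean score. The naive variance $\hat V$ is the usual stratified estimate, computed as if the scores were independent.

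**Example 1.** Let $k=2$ and $\hat d_l=\bar Z_l$. Then $\hat\mu_{\rm os}=\frac12-2(\bar Z_1-\frac12)(\bar Z_2-\frac12)$ has variance $1/(4m^2)$, while $\mathbb E\hat V=1/(8m^2)$. The difference comes from the covariance between testing source 1 on source 2 and the reverse. This reciprocal term is missing from Theorem 1(b) in the arXiv version of Afendras and Markatou (2016), whose formula gives $1/(8m^2)$ here.

The factor two turns out to be the worst possible. One might hope that widening the naive interval by a constant is then enough. It is not.

**Example 2.** Let $z_k$ be the upper $1/k$ quantile of $N(0,1)$. Let $I_l$ indicate the event $2\sqrt m(\bar Z_l-\frac12)>z_k$, and put
$$\hat d_l=\tfrac12+\tfrac12m^{-1/4}\Big(I_l-\frac1{k-1}\Big).$$
These rules converge to $1/2$, so the consistency conditions of Afendras and Markatou hold. An observation $Z$ of source $j$ has score
$$\tfrac12+\frac{m^{-1/4}}{k-1}\,(Z-\tfrac12)\Big(1-\sum_{l\ne j}I_l\Big).$$
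As $m\to\infty$, exactly one $I_l$ equals $1$ with probability tending to $(1-1/k)^{k-1}>1/e$. All scores outside that source are then $1/2$. Hence $(\hat\mu_{\rm os}-\frac12)/\hat V^{1/2}$ is the $t$-statistic of that one source, and it is at least $z_k-o_p(1)$. Since $z_k\to\infty$, no fixed critical value works for all $k$.

The mechanism resembles Ebert's hat game (see Ebert, Merkle and Vollmer, 2003). Each source is tested fairly, but the only test that counts is an extreme one.

## 3 Framework and notation

There are $k\ge2$ independent sources. Source $j$ consists of $n_j\ge2$ iid observations $Z_i\sim F_j$, $i\in S_j$. Put $n=\sum_jn_j$ and $p_j=n_j/n$. The decision $\hat d_l$ is a measurable function of source $l$. The loss $L$ is measurable with values in $[0,1]$, and all spaces are standard Borel. Define
$$f_{jl}(z)=\frac{p_l}{1-p_j}L(z,\hat d_l)\quad(l\ne j),\qquad f_{jj}=0,\qquad f_j=\sum_lf_{jl}\in[0,1].$$
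Write $F_jf=\int f\,dF_j$. The estimator of Afendras and Markatou, the OOS error of the fitted rules, and their difference are
$$\hat\mu_{\rm os}=\frac1n\sum_j\sum_{i\in S_j}f_j(Z_i),\qquad \tilde\mu_{\rm os}=\sum_jp_jF_jf_j,\qquad D=\hat\mu_{\rm os}-\tilde\mu_{\rm os}.$$
Their OOS error is $\mu_{\rm os}=\mathbb E\tilde\mu_{\rm os}$. In Section 2 the two targets coincide.

Let $s_j^2(f)$ be the unbiased sample variance of $f(Z_i)$, $i\in S_j$, and set
$$\hat V=\frac1{n^2}\sum_jn_j\,s_j^2\Big(\sum_lf_{jl}\Big),\qquad \hat W=\frac1{n^2}\sum_jn_j\sum_ls_j^2(f_{jl}).$$
Both use only the losses already computed for $\hat\mu_{\rm os}$.

Let $G:[0,\infty)^2\to[0,\infty)$ be continuous and homogeneous of degree one. Consider the margin
$$r_G(t)=t\,G(\hat V,\hat W)^{1/2}+t^3/n .$$
The last term allows for rare losses, for which the sample variances may vanish. Our lower bounds remain true if $t^3$ is replaced by any function of $t$.

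A *procedure* $\mathcal P$ specifies $k$, the sample sizes, the spaces, the loss and the rules. With $F=(F_1,\dots,F_k)$, define
$$\alpha_G(t)=\sup_{\mathcal P}\sup_F\ \mathbb P\big(|\hat\mu_{\rm os}-\tilde\mu_{\rm os}|>r_G(t)\big),$$
$$\beta_G(t)=\sup_{\mathcal P}\inf_T\sup_F\ \mathbb P\big(|T-\tilde\mu_{\rm os}|>r_G(t)\big).$$
The infimum is over all measurable, possibly randomized, functions $T$ of the data, chosen with full knowledge of $\mathcal P$. Clearly $\beta_G\le\alpha_G$. A lower bound on $\beta_G$ applies to every interval of length at most $2r_G(t)$, wherever it is centered.

## 4 Error bars for the OOS error

### 4.1 The naive standard error

**Proposition 1.** $\ \mathbb ED^2\le\mathbb E\hat V+\min(\mathbb E\hat V,\mathbb E\hat W)\le2\,\mathbb E\hat V$.

Example 1 attains equality. The next theorem shows that Example 2 is also extremal, and that no other estimator avoids the failure.

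**Theorem 1.** *Let $G(v,w)=v$. Then*

(a) *$\beta_G(t)\ge1/e$ for every $t>0$;*

(b) *$\lim_{t\to\infty}\alpha_G(t)=\lim_{t\to\infty}\beta_G(t)=1/e$.*

### 4.2 An exponential inequality

For $v,w>0$ define
$$\Gamma(v,w)=\left(\int_0^1\frac{u\,du}{uv+(1-u)w}\right)^{-1}=\frac{(v-w)^2}{v-w-w\log(v/w)} .$$
By continuity, $\Gamma(v,v)=2v$, $\Gamma(v,0)=v$ and $\Gamma(0,w)=0$. The Cauchy–Schwarz inequality gives $\Gamma(v,w)\le(4v+2w)/3$.

**Theorem 2.** *For every procedure, every $F$ and all $x,v,w>0$,*
$$\mathbb P\big(D\ge x,\ \hat V\le v,\ \hat W\le w\big)\le\exp\left\{-\frac{x^2}{2\,\Gamma(v+4x/n,\ w+4x/n)}\right\}.$$
*The same bound holds for $-D$.*

### 4.3 The optimal standard error

Theorem 2 requires $v$ and $w$ to be fixed in advance. A union bound over their values would cost a factor that grows with $n$. The next theorem avoids this cost and shows that $\Gamma$ cannot be lowered at any ratio $v/w\in(0,\infty)$.

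**Theorem 3.** *Let $G$ be continuous, homogeneous of degree one and positive on $[0,\infty)^2\setminus\{0\}$. Put*
$$\kappa_G=\inf_{v,w>0}G(v,w)/\Gamma(v,w).$$

(a) *For each $0<\kappa<\kappa_G$ there is a constant $C=C(G,\kappa)$ such that, for every procedure, every $F$ and all $t>0$,*
$$\mathbb P\big(|D|>t\,G(\hat V,\hat W)^{1/2}+Ct^2/n\big)\le Ce^{-\kappa t^2/2}.$$

(b) *As $t\to\infty$, both $\alpha_G(t)$ and $\beta_G(t)$ equal $\exp\{-(\kappa_G+o(1))\,t^2/2\}$.*

**Remark 1.** (a) The estimator $\hat\mu_{\rm os}$ attains the minimax exponent for all these $G$ at once. The exponent is at least the Gaussian one exactly when $G\ge\Gamma$.

(b) The choices $G=(4v+2w)/3$ and $G=\Gamma(v+\varepsilon w,w)$, $\varepsilon>0$, have $\kappa_G=1$. The choice $G=v+w$ suggested by Proposition 1 falls short, because $\Gamma(4,1)=9/(3-\log4)>5$.

(c) The correction is small when many fitted rules agree. If the sources have equal sizes and all decisions coincide, then $\hat W=\hat V/(k-1)$. The ratio of $\Gamma(\hat V,\hat W)^{1/2}$ to the naive standard error is then about $1.41$, $1.28$, $1.10$ and $1.02$ for $k=2,3,11$ and $101$.

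## 5 Discussion

For bounded losses, data-driven error bars for $\tilde\mu_{\rm os}$ need no convergence of the rules, no continuity of the loss and no bound on the number of sources. No multiple of the naive standard error guarantees coverage above $1-1/e$. Among the standard errors in Theorem 3, the function $\Gamma$ is the exact boundary for Gaussian tails.

The results have three limitations.

- The lower bounds let $k$ grow, and we do not determine the optimum for a fixed $k$.
- The constant $C$ in Theorem 3 is not optimized. Explicit finite-sample bounds should be taken from Theorem 2.
- An interval for $\mu_{\rm os}$ must also cover $\tilde\mu_{\rm os}-\mu_{\rm os}$. This is a sum of $k$ independent centered terms with ranges at most $p_l\sum_{j\ne l}p_j/(1-p_j)$, so Hoeffding's inequality applies. We claim no optimality for that step.

## Appendix A. Auxiliary inequalities

We use the following consequence of the inequality of Freedman (1975). Let $X$ be a finite sum of martingale differences bounded by $1$ in absolute value, with predictable quadratic variation $Q$. Then, for constants $q,y\ge0$,
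$$\mathbb P\big(|X|>\sqrt{2yq}+y,\ Q\le q\big)\le2e^{-y}.\tag{A.1}$$

**Lemma A.1.** *Let $Y_1,\dots,Y_m\in[0,1]$ be iid, $m\ge2$, with sample variance $s^2$. Put $X=\sum_i(Y_i-\mathbb EY_i)$, $Q=m\operatorname{Var}Y_1$ and $\hat Q=ms^2$. Then*

(a) *$\mathbb E\exp\{\pm\lambda X-\psi(\lambda)\hat Q\}\le1$ for $0\le\lambda<\frac14$, where $\psi(\lambda)=\lambda^2/\{2(1-4\lambda)\}$;*

(b) *$\mathbb E\exp\{(1-e^{-\theta})Q-\theta\hat Q\}\le1$ for $\theta>0$.*

*Proof.* First let $m\in\{2,3\}$, so that $0\le\hat Q\le1$ and $\mathbb E\hat Q=Q$. Part (b) follows from $e^{-\theta\hat Q}\le1-(1-e^{-\theta})\hat Q$.

For (a), put $\psi_0=\lambda^2/\{2(1-3\lambda)\}\le\psi(\lambda)$ and $\Xi=\pm\lambda X-\psi_0\hat Q$. Since $\Xi\le3\lambda$, we have $e^\Xi\le1+\Xi+\Xi^2/\{2(1-\lambda)\}$. Also $\mathbb E\Xi=-\psi_0Q$, and Minkowski's inequality gives $\mathbb E\Xi^2\le(\lambda+\psi_0)^2Q$. It therefore suffices that $(\lambda+\psi_0)^2\le2(1-\lambda)\psi_0$, which reduces to $13\lambda\le4$.

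For general $m$, split the sample into blocks of sizes two and three and multiply the bounds. The sum of the blockwise $\hat Q$'s, averaged over all permutations of the sample, equals $ms^2$. Jensen's inequality completes the proof, as in Hoeffding (1963). ∎

The next lemma is a Hilbert space form of the concentration inequality of Esseen (1968). We include the standard argument.

**Lemma A.2.** *Let $X_l$ be finitely many independent vectors in a separable Hilbert space, with independent copies $X_l'$. Put $\Lambda=\sum_l\mathbb E\min(\|X_l-X_l'\|^2,1)$. Then $\mathbb P(\|\sum_lX_l\|\le1)\le C_0\Lambda^{-1/2}$ for an absolute constant $C_0$.*

*Proof.* By projection and monotone convergence we may assume finite dimension. Let $g$ be a standard Gaussian vector and $\varphi_l$ the characteristic function of $X_l$. Since $|\varphi|\le e^{-(1-|\varphi|^2)/2}$,
$$\mathbb Ee^{-\|\sum X_l\|^2/2}=\mathbb E_g\prod_l\varphi_l(g)\le\mathbb E_g\exp\Big\{-\tfrac12\sum_l\mathbb E\big(1-\cos\langle g,X_l-X_l'\rangle\big)\Big\}.$$
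Apply Jensen's inequality with the probability measure $\Lambda^{-1}\sum_l\min(\|x\|^2,1)\,\mathbb P(X_l-X_l'\in dx)$. With $\xi\sim N(0,1)$, the right side is at most
$$\sup_{r>0}\mathbb E\exp\Big\{-\frac{\Lambda(1-\cos r\xi)}{2\min(r^2,1)}\Big\}.$$
The density of $r\xi$ modulo $2\pi$ is $O(1/\min(r,1))$, and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Hence the supremum is $O(\Lambda^{-1/2})$. ∎

The constant $1/e$ enters through an antichain argument in the manner of Erdős (1945). Related Poisson-type bounds appear in Fox, Kwan and Sauermann (2021). We need a version in which the scale is random.

**Lemma A.3.** *Let $a$ and finitely many $y_l$ be vectors in a Hilbert space. Let $N_l$ be independent Poisson variables with $\sum_l\mathbb EN_l\le\Lambda$. For $0<\gamma<\frac14$, with $\max\emptyset=0$,*
$$\mathbb P\Big(\Big\|a+\sum_lN_ly_l\Big\|<\gamma^2\max_{l:N_l\ge1}\|y_l\|\Big)\le\frac1e+2\sqrt\gamma+8\gamma\Lambda .$$

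*Proof.* Let $g$ be an independent standard Gaussian vector in the span of $a$ and the $y_l$. Put $x_0=\langle g,a\rangle$ and $x_l=\langle g,y_l\rangle$. Given the $N_l$, let $u=a+\sum N_ly_l$ and let $y^*$ attain the maximum. With probability at least $1-2\sqrt\gamma$,
$$|\langle g,u\rangle|\le\gamma^{-1/2}\|u\|\quad\text{and}\quad|\langle g,y^*\rangle|\ge\gamma^{1/2}\|y^*\|.$$
Also $\mathbb P(\sum N_l>1/(8\gamma))\le8\gamma\Lambda$. It is therefore enough to show, for fixed $g$, that the event
$$E=\Big\{\Big|x_0+\sum_lN_lx_l\Big|<\gamma\max_{N_l\ge1}|x_l|,\quad\sum_lN_l\le\frac1{8\gamma}\Big\}$$
has probability at most $1/e$.

Changing all signs if necessary, assume $x_0\le0$. Put
$$b=-x_0-\sum_{x_l\le0}N_lx_l,\qquad P=\sum_{x_l>0}N_lx_l .$$
On $E$ we have $|P-b|<\gamma\max(P,b)$. Hence $b>0$, $|P-b|<2\gamma b$ and $P>b/2$. Since there are at most $1/(8\gamma)$ jumps, some $l$ with $N_l\ge1$ has $x_l>4\gamma b$.

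Condition on the $N_l$ with $x_l\le0$, which fixes $b$, and then on those with $0<x_l\le4\gamma b$. The rest of $P$ has the law of $\zeta_1+\dots+\zeta_N$, where $N$ is Poisson and independent of the iid jumps $\zeta_i>4\gamma b$. The event $E$ requires that $N\ge1$ and that this sum lie in a fixed interval of length $4\gamma b$. Given the jumps, at most one value $i\ge1$ of $N$ achieves this. Finally, $\mathbb P(N=i)\le i^ie^{-i}/i!\le1/e$. ∎

## Appendix B. Proofs

For a tuple $\mathbf h=(h_1,\dots,h_k)$ of bounded functions, define
$$\Delta(\mathbf h)=\frac1n\sum_j\sum_{i\in S_j}\big(h_j(Z_i)-F_jh_j\big),$$
$$\|\mathbf h\|_j^2=\frac{n_j}{n^2}\operatorname{Var}_{F_j}h_j,\qquad\|\mathbf h\|_{*j}^2=\frac{n_j}{n^2}s_j^2(h_j).$$
Let $\|\mathbf h\|^2$ and $\|\mathbf h\|_*^2$ be the sums over $j$. Both $\|\cdot\|$ and $\|\cdot\|_*$ are Hilbert seminorms.

Put $\mathbf f_l=(f_{jl})_j$ and $\mathbf f=\sum_l\mathbf f_l$. The $\mathbf f_l$ are independent, and
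$$D=\Delta(\mathbf f),\qquad\hat V=\|\mathbf f\|_*^2,\qquad\hat W=\sum_l\|\mathbf f_l\|_*^2 .$$
Whenever each $h_j$ is independent of source $j$, we have $\mathbb E\|\mathbf h\|_*^2=\mathbb E\|\mathbf h\|^2$.

### Proof of Proposition 1

Let each $\mathbf h_l$ be a bounded function of source $l$ with zero $l$th component. Write it as its mean $\bar{\mathbf h}_l$ plus a centered part $\mathbf h_l^c$.

The contribution of test source $j$ to $\Delta(\mathbf h_l^c)$ depends only on sources $j$ and $l$, and has mean zero in each of them separately. It is thus uncorrelated with $\Delta(\sum\bar{\mathbf h}_l)$. It is also uncorrelated with the contribution of every other ordered pair except $(l,j)$. Therefore
$$\mathbb E\Delta\Big(\sum_l\mathbf h_l\Big)^2\le\Big\|\sum_l\bar{\mathbf h}_l\Big\|^2+2\sum_l\mathbb E\|\mathbf h^c_l\|^2=\mathbb E\Big\|\sum_l\mathbf h_l\Big\|^2+\sum_l\mathbb E\|\mathbf h^c_l\|^2.\tag{B.1}$$
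For $\mathbf h_l=\mathbf f_l$, the last sum is at most $\mathbb E\hat V$ and at most $\mathbb E\hat W$. ∎

### Proof of Theorem 2

We test each source only on rules that precede it in a random order, and then average over the order. This combines progressive validation (Blum, Kalai and Langford, 1999) with decoupling by random selection (see de la Peña and Giné, 1999). The function $\Gamma$ comes from letting the exponential parameter depend on the position in the order.

Let $U_1,\dots,U_k$ be iid uniform on $[0,1]$ and independent of the data. Put
$$g_j=\sum_{l:U_l<U_j}f_{jl}\in[0,1],\qquad\sigma_u=uv+(1-u)w,\qquad\lambda(u)=\frac{x}{n\sigma_u+4x}<\frac14,$$
$$\Xi=\sum_j\Big\{\lambda(U_j)\sum_{i\in S_j}\big(g_j(Z_i)-F_jg_j\big)-\psi(\lambda(U_j))\,n_js_j^2(g_j)\Big\}.$$
Condition on the $U_j$ and reveal the sources in increasing order of $U_j$. Lemma A.1(a) gives $\mathbb Ee^\Xi\le1$. By Jensen's inequality, $\bar\Xi=\mathbb E(\Xi\mid\text{data})$ also satisfies $\mathbb Ee^{\bar\Xi}\le1$.

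Given the data and $U_j=u$, each $f_{jl}$ enters $g_j$ independently with probability $u$. So, conditionally,
$$\mathbb Eg_j=uf_j,\qquad\mathbb Es_j^2(g_j)=u^2s_j^2(f_j)+u(1-u)\sum_ls_j^2(f_{jl}).\tag{B.2}$$
On the event in the theorem it follows that
$$\bar\Xi\ge\int_0^1u\big\{\lambda(u)nx-\psi(\lambda(u))n^2\sigma_u\big\}\,du=\frac{x^2}2\int_0^1\frac{u\,du}{\sigma_u+4x/n}.$$
Markov's inequality gives the result. The proof for $-D$ is the same. ∎

### Proof of Theorem 3(a)

Fix $\varepsilon\in(0,1)$, an integer $N\ge2$ and weights $a_1,\dots,a_{N-1}\in(0,1]$. Put $u_r=r/N$. In Steps 1 and 2, constants $C$ depend only on these choices.

*Step 1: a martingale with fewer than $N$ stages.* Give the sources iid colors $c_j$, uniform on $\{0,\dots,N-1\}$, and put $g_j=\sum_{l:c_l<c_j}f_{jl}$. For $r\ge1$ let
$$X_r=a_r\sum_{j:c_j=r}\sum_{i\in S_j}\big(g_j(Z_i)-F_jg_j\big),\qquad Q_r=a_r^2\sum_{j:c_j=r}n_j\operatorname{Var}_{F_j}g_j .$$
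Define $\hat Q_r$ in the same way with $s_j^2(g_j)$. Let $X,Q,\hat Q$ be the sums over $r$.

Given the colors, $Q_r$ is determined by the sources of color less than $r$. Conditionally on those sources, apply (A.1) to $X_r$ with $q=Q_r$. Apply it also to $\sum_{r'\ge r}X_{r'}$ with each of the values
$$q=(1+\varepsilon)^hQ_r,\qquad h=0,1,\dots,\lceil\log_{1+\varepsilon}(N^2/\varepsilon^2)\rceil .$$
With probability at least $1-Ce^{-y}$, none of the events in (A.1) occurs for any $r$ or $h$.

Let $r^*$ be the first index with $Q_{r^*}\ge(\varepsilon/N)^2Q$. Each earlier stage then satisfies $|X_r|\le(\varepsilon/N)\sqrt{2yQ}+y$. One of the values $q$ attached to $r^*$ lies in $[Q,(1+\varepsilon)Q]$, and it controls the remaining sum. Hence
$$|X|\le(1+2\varepsilon)\sqrt{2yQ}+Ny .$$

Next apply Lemma A.1(b) source by source, with $\theta=\varepsilon a_r^2$. Since $1-e^{-\theta}\ge\theta/(1+\varepsilon)$, we obtain $Q\le(1+\varepsilon)(\hat Q+y/\varepsilon)$ with probability at least $1-e^{-y}$. Thus, with probability at least $1-Ce^{-y}$,
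$$|X|\le(1+2\varepsilon)^2\sqrt{2y\hat Q}+Cy.\tag{B.3}$$

*Step 2: averaging over the colors.* Let $Y$ be the least $y\ge0$ satisfying (B.3), and put $\bar Y=\mathbb E(Y\mid\text{data})$. Then $\mathbb Ee^{(1-\varepsilon)\bar Y}\le\mathbb Ee^{(1-\varepsilon)Y}\le C$.

Take conditional expectations in (B.3) at $y=Y$. Use the Cauchy–Schwarz inequality and (B.2) with $u=u_r$. This gives
$$|D|\le(1+2\varepsilon)^2\sqrt{2\bar Y\,\Psi(\hat V,\hat W)}+C\bar Y/n,\tag{B.4}$$
where $\Psi$ is the linear form
$$\Psi(v,w)=\frac{N^{-1}\sum_ra_r^2u_r\{u_rv+(1-u_r)w\}}{\big(N^{-1}\sum_ra_ru_r\big)^2}.$$

*Step 3: choosing the weights.* Fix $\kappa<\kappa'<\kappa_G$. On the segment $v+w=1$, $v,w\ge0$, we have $\kappa'\Gamma<G$. At $(1,0)$ this follows by continuity, and at $(0,1)$ from $G(0,1)>0$.

At a given point of the segment, take $a_r$ proportional to $1/\{u_rv+(1-u_r)w\}$. Then $1/\Psi(v,w)$ is a Riemann sum for $1/\Gamma(v,w)\in(0,\infty]$, and it converges because the integrand is monotone. For large $N$ we therefore have $\kappa'\Psi<G$ at this point, and hence near it.

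By compactness and homogeneity, finitely many such forms satisfy $\min\Psi\le G/\kappa'$ everywhere. Apply (B.4) to each of them, and put $y=\kappa't^2/\{2(1+2\varepsilon)^4\}$. All the corresponding $\bar Y$ are at most $y$ except with probability $Ce^{-(1-\varepsilon)y}$. For small $\varepsilon$ this proves (a). ∎

### A Gaussian reduction for the lower bounds

Fix $k\ge2$, $q\ge1$ and a measurable map $g:\mathbb R^q\to\mathbb R^q$. Let $\xi_1,\dots,\xi_k$ be iid $N(0,I_q)$, and let $\omega$ be an independent fair sign. Put $y_l=\omega g(\xi_l)$ and
$$D_0=\sum_{j\ne l}\langle\xi_j,y_l\rangle,\qquad V_0=\sum_j\Big|\sum_{l\ne j}y_l\Big|^2,\qquad W_0=(k-1)\sum_l|y_l|^2 .$$

**Lemma B.1.** *For every continuous $G\ge0$ that is homogeneous of degree one,*
$$\beta_G(t)\ge\inf_\phi\mathbb P\big(|\phi(y_1,\dots,y_k)-D_0|>t\,G(V_0,W_0)^{1/2}+1\big),$$
*where the infimum is over all measurable $\phi$.*

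*Proof.* Take $n_j=m$ for all $j$. We let $m\to\infty$ with $k,q,g,t$ fixed.

*An ideal experiment.* Draw $\theta_j\sim N(0,I_q)$ independently, and then $X_{j1},\dots,X_{jm}$ iid $N(\theta_j,I_q)$. Put
$$b_j=\frac1{m+1}\sum_iX_{ji},\qquad\xi_j=\sqrt{m+1}\,(b_j-\theta_j).$$
The posterior law of $\theta_j$ is $N(b_j,I_q/(m+1))$. So the $\xi_j$ are iid $N(0,I_q)$ and independent of all the $X_{ji}$.

Let the decisions be $y_l=\omega g(\xi_l)$. Let $L(x,y)$ be $\frac12+m^{-1/4}\langle x,y\rangle$, clipped to $[0,1]$. The statistician observes $X$ and $y$, and the target is
$$\mu^\circ=\frac1{k(k-1)}\sum_{j\ne l}\int L(x,y_l)\,N(\theta_j,I_q)(dx).$$

The $\theta_j$ and $y_l$ are bounded in probability. Hence no observed loss is clipped, with probability tending to one. Clipping changes $\mu^\circ$ by $o_p(1/m)$. Put
$$c_m=\frac{m^{-1/4}}{k(k-1)\sqrt{m+1}},\qquad B=\frac12+\frac{m^{-1/4}}{k(k-1)}\sum_{j\ne l}\langle b_j,y_l\rangle .$$
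The quantity $B$ is observable. The sample covariance matrices tend to $I_q$, so
$$\mu^\circ=B-c_m\{D_0+o_p(1)\},\qquad(\hat V,\hat W)=c_m^2\{(V_0,W_0)+o_p(1)\},\qquad1/n=o(c_m).$$

For any estimator $T$, the variable $(B-T)/c_m$ is a function of $y$ and of variables independent of $(\omega,\xi)$. The $o_p(1)$ terms do not depend on $T$. Thus the claimed bound holds in the ideal experiment up to $o(1)$, uniformly in $T$. It still holds if the target is changed by $o_p(c_m)$.

*A known rule that realizes it.* The ideal decisions depend on the hidden $\theta_l$ and $\omega$. We encode them in the data by additive secret sharing, carried out separately for each subset (cf. Ito, Saito and Nishizeki, 1989).

Let $M=m^3$, and fix a Borel isomorphism $\iota:\mathbb R^q\to\mathbb R/\mathbb Z$. Generate a random $F$ as follows.

1. Draw $\omega$, the $\theta_j$, and $x_{j1},\dots,x_{jM}$ iid $N(\theta_j,I_q)$.
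2. For each $m$-subset $A$ of $\{1,\dots,M\}$, let $y_{jA}$ be the ideal decision for the sample $(x_{ja})_{a\in A}$.
3. Independently for each $(j,A)$, draw shares $(r_{jAa})_{a\in A}$ in $\mathbb R/\mathbb Z$, uniformly subject to $\sum_{a\in A}r_{jAa}=\iota(y_{jA})$.
4. Let $F_j$ be uniform on the $M$ points $\big(a,\,x_{ja},\,(r_{jAa})_{A\ni a}\big)$.

The loss uses only the coordinate $x$. If the $m$ observed labels $a$ are distinct and form the set $A$, the rule adds the shares for $A$ and applies $\iota^{-1}$. Otherwise it returns $0$. This rule is deterministic and symmetric, and it does not depend on $F$.

With probability at least $1-k/m$, the labels within each source are distinct. Condition on such labels, and call their sets $A_j$. The sampled $x$'s, the decisions, $\theta$ and $\omega$ then have exactly the ideal joint law.

For $A\ne A_j$, at most $m-1$ of the $m$ shares are visible, and these are iid uniform whatever $y_{jA}$ is. The shares for $A_j$ are uniform subject to their sum. So the full data can be simulated from the ideal observations with independent randomness.

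Finally, given $\theta$, $\omega$ and the sampled $x$'s, the unsampled $x_{ja}$ are iid $N(\theta_j,I_q)$. Hence
$$\tilde\mu_{\rm os}-\mu^\circ=O_p(m/M+M^{-1/2})=o_p(c_m).$$
The ideal bound therefore applies to the miss probability averaged over $F$, and so to its supremum over $F$. ∎

### Proof of Theorem 3(b)

Part (a) gives the upper bound on $\alpha_G$, because $Ct^2\le t^3$ for large $t$.

For the lower bound, take $g(\xi)=\xi$ in Lemma B.1. Then $y$ is independent of $\omega$, and $D_0=\omega\sum_{j\ne l}\langle y_j,y_l\rangle$. Given $y$, every $\phi$ errs by at least $|D_0|$ with probability at least $1/2$.

The variable $\chi=|\sum_ly_l|^2/k$ has the $\chi^2_q$ distribution. As $k\to\infty$, the law of large numbers gives
$$\big(|D_0|/k,\ V_0/k^2,\ W_0/k^2\big)=\big(|\chi-q|,\ \chi,\ q\big)+o_p(1).$$
Hence, for every $q$,
$$\beta_G(t)\ge\tfrac12\,\mathbb P\big((\chi-q)^2>t^2G(\chi,q)\big).\tag{B.5}$$

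Fix $\rho>0$ with $\rho\ne1$, and fix $c>G(\rho,1)/(\rho-1)^2$. Take $q=\lceil ct^2\rceil$. The event in (B.5) holds whenever $\chi/q$ lies in a certain fixed neighborhood of $\rho$. By Cramér's theorem, this has probability at least $\exp\{-\frac q2(\rho-1-\log\rho+o(1))\}$. Letting $c$ decrease, we obtain
$$\limsup_{t\to\infty}\ -\frac2{t^2}\log\beta_G(t)\le\frac{G(\rho,1)(\rho-1-\log\rho)}{(\rho-1)^2}=\frac{G(\rho,1)}{\Gamma(\rho,1)} .$$
The infimum over $\rho$ is $\kappa_G$. ∎

### Proof of Theorem 1

**(a)** Take $q=1$ in Lemma B.1. Fix $\nu$ unit intervals whose mutual distances exceed $2(t+1)$. For large $k$, each contains a set of standard Gaussian measure $1/(\nu k)$. Let $A$ be the union of these sets, and put $g=\frac1{k-1}-\mathbf 1_A$.

With probability $(1-1/k)^{k-1}>1/e$, exactly one $\xi_l$ lies in $A$. In that case $V_0=1$ and $D_0=\omega\xi_l$. Given $\omega$ and $y$, this $\xi_l$ is equally likely to lie in each of the $\nu$ intervals. A window of half-width $t+1$ meets at most one of them. Thus $\beta_G(t)\ge(1-1/\nu)/e$, and we let $\nu\to\infty$.

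**(b)** By (a), it suffices to prove $\limsup_{t\to\infty}\alpha_G(t)\le1/e$.

Fix $\Lambda>0$ and $\delta\in(0,1)$. Write $X\lesssim Y$ if $\mathbb P(|X|>KY)\to0$ as $K\to\infty$, uniformly over procedures and distributions, for these fixed $\Lambda$ and $\delta$.

*Step 1: a decomposition.* With independent copies $\mathbf f_l'$, put
$$\tau_l(\rho)=\mathbb E\min\big(\|\mathbf f_l-\mathbf f_l'\|^2/\rho^2,\,1\big).$$
Let $\rho$ be the least number $\ge1/n$ with $\sum_l\tau_l(\rho)\le\Lambda$, and write $\tau_l=\tau_l(\rho)$. Either $\rho=1/n$ or $\sum_l\tau_l=\Lambda$. Lemma A.2 therefore gives
$$\mathbb P\big(\rho>\|\mathbf f\|+1/n\big)\le C_0\Lambda^{-1/2}.\tag{B.6}$$

The set $J=\{l:\tau_l>\delta\}$ has at most $\Lambda/\delta$ elements. For $l\notin J$, choose a deterministic $\mathbf x_l$ with $\mathbb E\min(\|\mathbf f_l-\mathbf x_l\|^2/\rho^2,1)\le\tau_l$. Call source $l$ *exceptional* if $\|\mathbf f_l-\mathbf x_l\|>\rho$, and let $I_l$ indicate this event. Then $\mathbb EI_l\le\tau_l\le\delta$. Define
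$$\mathbf a_l=\mathbb E(\mathbf f_l\mid I_l=0),\qquad\mathbf h_l=\mathbf f_l-\mathbf a_l,\qquad\mathbf h_l^0=(1-I_l)\mathbf h_l,\qquad\mathbf h_l^1=I_l\mathbf h_l .$$
Sums and maxima of these quantities run over $l\notin J$. We have $\mathbb E\mathbf h_l^0=0$ and $\mathbb E\|\mathbf h_l^0\|^2\le\rho^2\tau_l$. Put
$$H=\|\mathbf f\|+\rho+\max_l\|\mathbf h^1_l\|,\qquad R^2=\Big\|\sum_l\mathbf h_l\Big\|^2+\sum_l\|\mathbf h_l\|^2 .$$
Define $R_*$ like $R$, with $\|\cdot\|_*$ in place of $\|\cdot\|$.

*Step 2: $|D|+R+R_*\lesssim H$.* Each of $\|\sum\mathbf h_l^0\|^2$, $\sum\|\mathbf h_l^0\|^2$ and their starred versions has expectation at most $\Lambda\rho^2$. By (B.1), $\mathbb E\Delta(\sum\mathbf h_l^0)^2\le2\Lambda\rho^2$.

Given source $l$, both $\Delta(\mathbf h_l^1)^2$ and $\|\mathbf h_l^1\|_*^2$ have mean $\|\mathbf h_l^1\|^2$, and they vanish unless $I_l=1$. Hence
$$\mathbb P\Big(\max\big(|\Delta(\mathbf h_l^1)|,\|\mathbf h_l^1\|_*\big)>K\|\mathbf h_l^1\|\ \text{ for some }l\Big)\le2\Lambda/K^2 .$$
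Since $\mathbb E\sum I_l\le\Lambda$, it follows that $|\Delta(\sum\mathbf h_l)|+R+R_*\lesssim H$.

It remains to treat $\mathbf c=\mathbf f-\sum\mathbf h_l$, for which $\|\mathbf c\|\le\|\mathbf f\|+R\lesssim H$. This tuple depends only on the sources in $J$, and its $j$th component does not depend on source $j$. Split $\Delta(\mathbf c)$ into one sum for each test source $j\in J$ and one sum for all other test sources. Apply Chebyshev's inequality to each sum, conditionally on the sources it does not test. Each of these $|J|+1$ sums is $\lesssim\|\mathbf c\|$, which proves the claim.

*Step 3: cancellation.* For $l\notin J$, realize
$$\mathbf f_l=\mathbf f_l^0+I_l\mathbf y_l,\qquad\mathbf y_l=\mathbf f_l^1-\mathbf f_l^0 .$$
Here $\mathbf f_l^0,\mathbf f_l^1,I_l$ are independent and $\mathbf f_l^i$ has the law of $\mathbf f_l$ given $I_l=i$. If $\mathbb EI_l=0$, take $\mathbf y_l=0$. Since $\|\mathbf f^0_l-\mathbf a_l\|\le2\rho$,
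$$H\le\|\mathbf f\|+3\rho+\max_{I_l=1}\|\mathbf y_l\| .$$

Condition on all $\mathbf f_l^0,\mathbf f_l^1$ and on the sources in $J$. The $I_l$ can be coupled with independent Poisson variables of the same means, so that they all agree except with probability at most $\sum(\mathbb EI_l)^2\le\Lambda\delta$ (Le Cam, 1960). Lemma A.3 and (B.6) now give, uniformly as $K\to\infty$,
$$\mathbb P\big(H>K(\|\mathbf f\|+1/n)\big)\le1/e+C_0\Lambda^{-1/2}+\Lambda\delta+o(1).\tag{B.7}$$

*Step 4: from $\|\mathbf f\|^2$ to $\hat V$.* Let $B$ contain each $l\notin J$ independently with probability $\eta\in(0,1)$, and put $\mathbf h_B=\sum_{l\in B}\mathbf h_l$. The tuple $\mathbf f-\mathbf h_B$ has components in $[0,1]$ and does not depend on the sources in $B$. Put
$$Q=n^2\sum_{j\in B}\|\mathbf f-\mathbf h_B\|_j^2,\qquad\hat Q=n^2\sum_{j\in B}\|\mathbf f-\mathbf h_B\|_{*j}^2 .$$
Lemma A.1(b) with $\theta=1$ gives $\mathbb Ee^{Q/2-\hat Q}\le1$. By the inequalities of Jensen and Markov, $\mathbb E_BQ\le2\mathbb E_B\hat Q+2y$ with probability at least $1-e^{-y}$.

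The $j$th component of $\mathbf h_B$ does not depend on whether $j\in B$. Therefore $\mathbb E_B\sum_{j\in B}\|\mathbf h_B\|_j^2\le\eta^2R^2$, and likewise with stars. Using $(a+b)^2\le2a^2+2b^2$ twice, we obtain
$$\sum_{j\notin J}\|\mathbf f\|_j^2\le8\sum_{j\notin J}\|\mathbf f\|_{*j}^2+8\eta(R^2+R_*^2)+\frac{4y}{\eta n^2}.$$
For each $j\in J$, Lemma A.1(b) directly gives $\|\mathbf f\|_j^2\le2\|\mathbf f\|_{*j}^2+2y/n^2$ with probability at least $1-e^{-y}$. So, except with probability $(|J|+1)e^{-y}$,
$$\|\mathbf f\|^2\le8\hat V+8\eta(R^2+R_*^2)+(4/\eta+2|J|)\,y/n^2.\tag{B.8}$$

*Step 5: conclusion.* Given $\varepsilon>0$, choose $\Lambda$ and then $\delta$ so that $C_0\Lambda^{-1/2}+\Lambda\delta<\varepsilon$. By Step 2 and (B.7), there is $K=K(\varepsilon)\ge1$ such that
$$|D|+R+R_*\le K(\|\mathbf f\|+1/n)$$
except with probability $1/e+2\varepsilon$.

Take $\eta=1/(32K^2)$, and choose $y$ with $(\Lambda/\delta+1)e^{-y}\le\varepsilon$. When the last display holds, the middle term of (B.8) is at most $\frac12(\|\mathbf f\|^2+n^{-2})$. So (B.8) yields $\|\mathbf f\|^2\le16\hat V+C_\varepsilon/n^2$. Consequently
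$$|D|\le C'_\varepsilon\big(\hat V^{1/2}+1/n\big)$$
except with probability $1/e+3\varepsilon$. Thus $\alpha_G(t)\le1/e+3\varepsilon$ for all large $t$. ∎

## References

Afendras, G. and Markatou, M. (2016). The out-of-source error in multi-source cross validation-type procedures. arXiv:1612.07670.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*. arXiv:2007.12671.

Bengio, Y. and Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation. *J. Mach. Learn. Res.*, **5**, 1089–1105.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *Proc. COLT*, 203–208.

de la Peña, V.H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

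Ebert, T., Merkle, W. and Vollmer, H. (2003). On the autoreducibility of random sequences. *SIAM J. Comput.*, **32**, 1542–1569.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, **51**, 898–902.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, **9**, 290–308.

Fox, J., Kwan, M. and Sauermann, L. (2021). Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.*, **171**, 227–248.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.*, **3**, 100–118.

Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate U-statistics. arXiv:2501.03915.

Geras, K. and Sutton, C. (2013). Multiple-source cross-validation. *Proc. ICML*, JMLR W&CP, **28**(3), 1292–1300.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38.

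Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electron. Commun. Japan III*, **72**(9), 56–64.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, **10**, 1181–1197.

Luo, Y. and Barber, R.F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Nadeau, C. and Bengio, Y. (2003). Inference for the generalization error. *Mach. Learn.*, **52**, 239–281.
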